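\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cor}{{\rm cor}}
\newcommand{\cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\gK}{\mathsf{K}}
\newcommand{\gP}{\mathsf{P}}
\newcommand{\gC}{\mathsf{C}}

\title{\Large\bf COVARIANCE MATRIX COMPLETION\\ WITH PRESCRIBED PARTIAL CORRELATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some pairs of variables are never recorded together, the max-determinant completion sets their partial correlations to zero, whereas the AuxCov method of Steneman and Vinci predicts their correlations from auxiliary variables. We ask whether one can keep the observed correlations and give the unobserved pairs any feasible partial correlations. We answer this question for every observation pattern. Take the graph of unobserved pairs and repeatedly delete vertices that are adjacent to none or to all of the others. A completion always exists if and only if no vertex remains, and there is never more than one completion if and only if at most four vertices remain. Deciding existence is NP-hard, even for chordal patterns and arbitrarily small partial correlations, and uniqueness can fail even when all partial correlations are positive. We also give dimension-free conditions for existence and for uniqueness under any pattern. In particular, a correlation matrix with condition number at most $2.2$ is determined, among all correlation matrices, by either the correlation or the partial correlation of each pair.
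\end{abstract}

\noindent{\small{\sc Keywords:} covariance selection, identifiability, missing data, partial correlation, spherical simplex, threshold graph.}

\section{Introduction}

Correlations and partial correlations are the two standard scale-free summaries of a covariance matrix. The first measure marginal dependence. The second measure the dependence left after adjusting for all other variables, and serve as the edge weights of a Gaussian graphical model.

If the variables are recorded in several incomplete data sets, the correlations of some pairs cannot be estimated, and an assumption has to take their place. The max-determinant completion (MaxDet) \cite{dempster,grone} assumes that these pairs have zero partial correlation. AuxCov \cite{sv} predicts their correlations by regression on auxiliary variables, such as the distance between two neurons. The filled-in matrix need not be positive definite, and the correction applied to it changes the observed entries. Steneman and Vinci assess AuxCov on both correlations and partial correlations, and name graphical modelling as a future direction. With complete data, auxiliary variables are already known to help in estimating the inverse covariance matrix \cite{vinci}.

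This suggests a third completion: keep the observed correlations, and let the auxiliary variables prescribe the \emph{partial} correlations of the unobserved pairs. MaxDet is the case where every prescribed value is zero. We determine exactly which observation patterns guarantee the existence of this completion, and which guarantee its uniqueness. We then show that the general problem is NP-hard, and that it is well posed for well-conditioned matrices of any dimension.

The closest earlier result is Dempster's theorem, in the form given by Speed and Kiiveri \cite{dempster,sk}. For any positive definite $A$ and $B$, exactly one positive definite matrix agrees with $A$ on the diagonal and on a given set of pairs, and has an inverse that agrees with $B$ on the other pairs. This is an instance of the mixed parametrization of exponential families \cite{bn}, and Zwiernik \cite{zw} extended it to gradients of other convex matrix functions. These results prescribe \emph{unnormalized} entries. A partial correlation is normalized by the diagonal of the inverse, which is unknown here. That normalization is known to destroy the concavity of the likelihood in other problems \cite{hl,crs}. Vine parametrizations \cite{bc,joe} also mix correlations with partial correlations, but use conditioning sets of all sizes. We know of no earlier treatment of the completion problem posed here.

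Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} presents the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:algo} contains an algorithm, and Appendix~\ref{app:proofs} contains all proofs.

\section{Problem statement}\label{sec:problem}

Let $V=\{1,\dots,p\}$, and suppose that the variables are observed in subsets $V_1,\dots,V_K$ covering $V$. As in \cite{sv}, let $O=\bigcup_k V_k\times V_k$. The \emph{missingness graph} $G$ has vertex set $V$, and its edges are the pairs in $O^c$. Every graph arises in this way. We write $\bar G$ for its complement.

Let $\E$ be the set of $p\times p$ positive definite correlation matrices, an open convex subset of $\R^{p(p-1)/2}$. For $A\succ0$ put $\cor(A)=\diag(A)^{-1/2}A\,\diag(A)^{-1/2}$. For $C\in\E$ we write
\begin{equation}
\Theta=C^{-1},\qquad R=\iota(C):=\cor(\Theta),\qquad \rho_{ij}=-R_{ij}\quad(i\ne j).
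\end{equation}
The $\rho_{ij}$ are the partial correlations, and $\iota$ is an involution of $\E$. We use $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $\langle A,B\rangle=\tr(AB)$ for symmetric matrices.

The data are correlations on $O$ and partial correlations on $O^c$. We call them \emph{admissible} if each part is feasible by itself, that is, if they are $C^*_O$ and $-R^*_{O^c}$ for some $C^*,R^*\in\E$. For instance, $C^*$ may be the true correlation matrix and $R^*$ may come from a model based on auxiliary variables. A \emph{completion} is a matrix $C\in\E$ such that
\begin{equation}\label{eq:problem}
C_O=C^*_O\qquad\text{and}\qquad \iota(C)_{O^c}=R^*_{O^c}.
\end{equation}
All variances are observed, so a completion also determines a covariance matrix. Define
\begin{equation}
\Phi_G:\E\to\mathcal A_G,\qquad \Phi_G(C)=\big(C_O,\ \iota(C)_{O^c}\big),
\end{equation}
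where $\mathcal A_G\subset\R^{p(p-1)/2}$ is the open convex set of all $(C^*_O,R^*_{O^c})$. For which $G$ is $\Phi_G$ onto, and for which $G$ is it one-to-one?

Dempster's theorem suggests that the answer might be ``all''. It is not. The circulant matrices
\begin{equation}\label{eq:pentagon}
A_1={\rm circ}(19,-15,6,6,-15),\qquad A_2={\rm circ}(19,-10,6,6,-10)
\end{equation}
have the positive eigenvalues $1,(47\pm21\sqrt5)/2$ and $11,\,21\pm8\sqrt5$, respectively, and
\[
A_1^{-1}={\rm circ}(19,6,-15,-15,6),\qquad A_2^{-1}=\tfrac1{121}\,{\rm circ}(19,6,-10,-10,6).
\]
In both matrices, the five cyclically adjacent pairs have partial correlation $-6/19$, and the other five pairs have correlation $6/19$.

\section{Completion with prescribed partial correlations}\label{sec:main}

Section~\ref{sec:class} classifies the observation patterns. Section~\ref{sec:hard} shows that two natural restrictions on the partial correlations do not remove the difficulties. Section~\ref{sec:pos} gives spectral conditions that do.

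\subsection{Classification of observation patterns}\label{sec:class}

A vertex is \emph{isolated} if it has no neighbour, and \emph{dominating} if it is adjacent to all other vertices. Delete such vertices one at a time for as long as possible, and call the remaining graph the \emph{core} of $G$. It does not depend on the order of deletion. Graphs with an empty core are called \emph{threshold graphs} \cite{ch}. We write $\gK_n$, $\gP_n$ and $\gC_n$ for the complete graph, the path and the cycle on $n$ vertices, and $+$ for disjoint union. The nonempty cores with at most four vertices are $2\gK_2$, $\gP_4$ and $\gC_4$.

\begin{theorem}[\sc Existence and uniqueness]\label{thm:class}
Let $G$ be any missingness graph.
\begin{enumerate}
\item[(i)] All admissible data have a completion if and only if the core of $G$ is empty. In that case the completion is unique and is computed by the recursion in Appendix~\ref{app:algo}.
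\item[(ii)] All admissible data have at most one completion if and only if the core of $G$ has at most four vertices.
\end{enumerate}
\end{theorem}

With two data sets, the design of the main simulations in \cite{sv}, the graph $G$ is complete bipartite apart from isolated vertices. The size of the overlap is then irrelevant.

\begin{corollary}
Let $K=2$ and $a=|V_1\setminus V_2|\le b=|V_2\setminus V_1|$. Existence holds for all admissible data if and only if $a\le1$. Uniqueness holds for all admissible data if and only if $a\le 1$ or $a=b=2$.
\end{corollary}

The theorem also has a geometric meaning; see \cite{fiedler} for the dictionary between matrices and simplices. If $C$ is the Gram matrix of the vertices of a spherical simplex, then $C_{ij}$ is the cosine of an edge length and $\rho_{ij}$ is the cosine of the opposite dihedral angle. For $p=3$, part (ii) consists of the congruence criteria SSS, SAS, ASA and AAA. In every dimension, it lists the valid congruence criteria that specify, for each edge, either its length or the opposite angle. All such criteria hold for spherical tetrahedra, and some fail from dimension four on.

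\subsection{Small or positive partial correlations}\label{sec:hard}

When the prescribed partial correlations vanish, \eqref{eq:problem} is a convex problem with exactly one solution. This does not extend to small values uniformly over the observed correlations.

\begin{theorem}[\sc Hardness]\label{thm:hard}
Fix a rational $\varepsilon\in(0,\frac12]$. Given a pattern, rational covariances on $O$ and rational partial correlations on $O^c$, it is NP-hard to decide whether a completion exists. This holds even if the data are admissible, both $G$ and $\bar G$ are chordal, and all prescribed partial correlations lie in $[-\varepsilon,\varepsilon]$. Under the same restrictions, the number of completions can grow at least exponentially with $p$.
\end{theorem}

One might instead assume that all partial correlations are positive. The Gaussian distribution is then totally positive, and the simplex has acute dihedral angles.

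\begin{theorem}[\sc Positive dependence]\label{thm:mtp}
There are a graph $G$ and distinct $C,C'\in\E$, all of whose partial correlations are positive, such that $\Phi_G(C)=\Phi_G(C')$.
\end{theorem}

\subsection{Guarantees for every pattern}\label{sec:pos}

For $A,B\succ0$ let $\KL(A,B)=\tr(AB^{-1})-\log\det(AB^{-1})-p$. This is twice the Kullback--Leibler divergence between the corresponding centred Gaussian distributions. Define
\begin{equation}
\theta(C)=\frac{\|C\circ C^{-1}\|}{\|C\|^{-1}+\|\iota(C)\|^{-1}}.
\end{equation}

\begin{theorem}[\sc Global identifiability]\label{thm:unique}
Let $C\in\E$ satisfy $\theta(C)<1$, as is the case whenever its condition number is at most $2.2$. Then every $C'\in\E$, with inverse $\Theta'$ and partial correlations $\rho'$, satisfies
\begin{equation}\label{eq:monotone}
\sum_{i\ne j}\sqrt{\Theta'_{ii}\Theta'_{jj}}\,(C'_{ij}-C_{ij})(\rho'_{ij}-\rho_{ij})\ \ge\ (1-\theta(C))\,\KL(C,C').
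\end{equation}
Consequently, for every graph $G$, the matrix $C$ is the only completion of $\Phi_G(C)$.
\end{theorem}

Nothing is assumed about $C'$. Thus, once any completion has been found, the inequality $\theta<1$ certifies that there is no other. The next corollary allows the data to be estimated.

\begin{corollary}\label{cor:delta}
Let $\theta(C)<1$, and let $\hat z_n$ be a consistent estimator of $z=\Phi_G(C)$. With probability tending to one, $\hat z_n$ has exactly one completion $\hat C_n$, and $\hat C_n$ is consistent for $C$. The Jacobian matrix $J$ of $\Phi_G$ at $C$ is invertible. If $\sqrt n(\hat z_n-z)\to N(0,\Omega)$ in distribution, then $\sqrt n(\hat C_n-C)\to N(0,J^{-1}\Omega J^{-T})$ in distribution.
\end{corollary}

Existence can be guaranteed directly from the data.

\begin{theorem}[\sc Existence]\label{thm:exist}
If $C^*,R^*\in\E$ satisfy
\begin{equation}\label{eq:exist}
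\lambda_{\min}(C^*)+\lambda_{\min}(R^*)>\|C^*\circ R^*\|,
\end{equation}
then \eqref{eq:problem} has a solution for every pattern. In particular, this holds if $\|C^*-I\|$ and $\|R^*-I\|$ are both less than $\sqrt2-1$.
\end{theorem}

\section{Discussion and conclusion}\label{sec:disc}

Dempster's theorem remains true with partial correlations in place of inverse covariances only for threshold patterns. A version of AuxCov that imputes partial correlations therefore needs further assumptions, already with two data sets. Theorems~\ref{thm:unique} and~\ref{thm:exist} supply assumptions that can be checked and that involve neither the pattern nor the dimension. Without them, one can impute the off-diagonal entries of $C^{-1}$, which are also scale-free and to which Dempster's theorem applies.

The negative results are worst-case statements, and several of the constructions use nearly singular matrices. We do not claim that the constants $2.2$ and $\sqrt2-1$ are optimal. We also leave open whether a completion can be computed efficiently under \eqref{eq:exist}.

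\appendix
\section{Algorithm}\label{app:algo}

The following recursion takes a threshold graph $G$ and admissible data $(C^*_O,R^*_{O^c})$, and returns the completion.
\begin{enumerate}
\item If $p=1$, return the matrix $(1)$.
\item If $G$ has no isolated vertex, solve the problem for $\bar G$ with the roles of $C^*$ and $R^*$ exchanged, and return the image of the result under $\iota$.
\item Otherwise let $v$ be isolated, and put $c_i=C^*_{iv}$ and $s_i=(1-c_i^2)^{1/2}$ for $i\ne v$. Solve the problem for $G-v$ with observed correlations $(C^*_{ij}-c_ic_j)/(s_is_j)$ and unchanged partial correlations. If the result is $B$, return the matrix with $C_{vv}=1$, $C_{iv}=c_i$ and $C_{ij}=c_ic_j+s_is_jB_{ij}$.
\end{enumerate}
Step 3 is the usual recursion for partial correlations, on which vines are also based \cite{bc,joe}. Correctness follows from the proof of Lemma~\ref{lem:reduce}.

\section{Proofs}\label{app:proofs}

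We use Brouwer's fixed point theorem and two other standard facts. A continuous injection from a connected open subset of $\R^N$ into $\R^N$ is a homeomorphism onto an open set. It also has constant orientation, so if it is smooth its Jacobian determinant cannot take both signs.

\subsection{Three lemmas}

\begin{lemma}\label{lem:reduce}
Let $\mathcal P$ be either of the properties ``$\Phi_G$ is onto'' and ``$\Phi_G$ is one-to-one''.
\begin{enumerate}
\item[(a)] $G$ has $\mathcal P$ if and only if $\bar G$ does.
\item[(b)] If $v$ is isolated or dominating, then $G$ has $\mathcal P$ if and only if $G-v$ does.
\item[(c)] If $G$ has $\mathcal P$, then so does every induced subgraph.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\Phi_{\bar G}=\Phi_G\circ\iota$ and $\mathcal A_{\bar G}=\mathcal A_G$.

(b) By (a) we may assume that $v$ is isolated. Let $C|v$ be the Schur complement of $C_{vv}$, rescaled to unit diagonal. The map $C\mapsto((C_{iv})_{i\neq v},C|v)$ is a bijection from $\E$ onto the product of $(-1,1)^{p-1}$ and the correlation matrices of order $p-1$. Moreover, $\iota(C|v)$ is $\iota(C)$ with row and column $v$ deleted. All the $C_{iv}$ are prescribed, and given these, $C_{ij}$ and $(C|v)_{ij}$ determine each other. Hence the completions of $(C^*,R^*)$ for $G$ correspond bijectively to those of $(C^*|v,R^*_{-v,-v})$ for $G-v$. All admissible data for $G-v$ arise in this way.

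(c) Extend data $(C^*,R^*)$ for $G-v$ to $(C^*\oplus1,R^*\oplus1)$. Any completion $C$ of the extended data has $C_{vj}\Theta_{vj}=0$ for all $j\ne v$. Then $(C\Theta)_{vv}=1$ gives $\Theta_{vv}=1$, which forces $C_{vj}=0$ for all $j\neq v$. So the completions of the extended data are exactly the matrices $B\oplus1$, where $B$ completes the original data.
\end{proof}

For nonparallel unit vectors $v_i,v_j$ with inner product $r$, put
\begin{equation}\label{eq:sigma}
\sigma_{ij}=\frac{2\,v_i\odot v_j-r\,(v_iv_i^T+v_jv_j^T)}{1-r^2},\qquad\text{where } u\odot w=\tfrac12(uw^T+wu^T).
\end{equation}
This traceless symmetric matrix exchanges $v_i$ and $v_j$ and annihilates their orthogonal complement. It equals $uu^T-ww^T$, where $u$ and $w$ are the unit vectors along $v_i+v_j$ and $v_i-v_j$. Define
\begin{equation}
L_{ij,kl}=v_k^T\sigma_{ij}v_l=\langle\sigma_{ij},v_k\odot v_l\rangle,\qquad D_G=\det\,(L_{ij,kl})_{ij,kl\in G}.
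\end{equation}
Note that $L_{ij,ij}=1$ and $L_{ij,ik}=v_j^Tv_k$.

\begin{lemma}\label{lem:jac}
If $v_1,\dots,v_p$ have Gram matrix $\iota(C)$, then the Jacobian determinant of $\Phi_G$ at $C$ is a positive multiple of $(-1)^{|G|}D_G$, where $|G|$ is the number of edges. If $D_G<0$ for some unit vectors in $\R^p$, not necessarily independent, then $\Phi_G$ is not one-to-one.
\end{lemma}

\begin{proof}
Write $\Theta=XRX$ with $X=\diag(x)$, $x_i=\sqrt{\Theta_{ii}}$. For a perturbation $\dot C$ put $E=X\dot CX$. Then $\dot\Theta=-XRERX$, so
\[
\dot R_{ij}=-(RER)_{ij}+\tfrac12R_{ij}\big[(RER)_{ii}+(RER)_{jj}\big].
\]
Since $(RER)_{ij}=v_i^T(\sum_{k,l}E_{kl}v_kv_l^T)v_j$, we obtain
\[
\partial R_{ij}/\partial C_{kl}=-(1-R_{ij}^2)\,L_{ij,kl}\,x_kx_l .
\]
The coordinates in $O$ are unchanged by $\Phi_G$, which proves the first claim. For the second, perturb the vectors to make them independent while keeping $D_G<0$. Orthonormal vectors give $D_G=1$, so the Jacobian determinant takes both signs.
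\end{proof}

Let $G_k$ be the graph on $Y_0,\dots,Y_k,Z_1,\dots,Z_k$ whose edges are all pairs $Y_aY_b$ and the pairs $Y_iZ_i$. Its vertices split into a clique and an independent set, so it and its complement are chordal. The next lemma encodes absolute value equations, whose NP-hardness is due to Mangasarian \cite{mang}. Below, $|t|$ is taken entrywise.

\begin{lemma}\label{lem:gadget}
Let $k\ge2$, let $A$ be a rational $k\times k$ matrix with zero diagonal, and let $y\in\mathbb Q^k$. Let $\varepsilon\in(0,\frac12]$ and $\eta\in(0,1]$ be rational. One can construct in polynomial time admissible rational covariances and partial correlations for $G_k$, the latter in $[-\varepsilon,\varepsilon]$, whose completions correspond bijectively to the solutions $t\in\R^k$ of
\begin{equation}\label{eq:ave}
t=y+A|t|+\zeta(t).
\end{equation}
Here $\zeta$ is a continuous map with $\|\zeta(t)\|_\infty\le\eta(1+\|t\|_\infty)$.
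\end{lemma}

\begin{proof}
Put $m=1+\|y\|_\infty+\sum_{i,a}|A_{ia}|$, $N=3m^2/(\varepsilon\eta)$ and $P=(1-\varepsilon)I_k+\varepsilon\one\one^T$. The observed covariances are
\[
\cov(Z)=I,\qquad \cov(Y_0,Z_i)=N^2,\qquad \cov(Y_a,Z_i)=-A_{ia}/\varepsilon\quad(a\ge1,\ a\ne i).
\]
The variance of each $Y_a$ is one plus the sum of the squares of its observed covariances with the $Z_i$. These values are realized by a linear model with independent errors of unit variance. Prescribe $R^*_{YY}=1\oplus P$ and $R^*_{Y_iZ_i}=-y_i/N$. Since $|y_i|/N\le\varepsilon/3$ and $P\succeq I/2$, filling the other off-diagonal entries of $R^*$ with zeros gives a positive definite matrix. So the data are admissible.

A positive definite matrix with these observed covariances is specified freely by the numbers $u_a=\cov(Y_a,Z_a)\in(-1,1)$, $1\le a\le k$, and by the correlation matrix $Q$ of the residuals of $Y$ given $Z$. The residual standard deviations are $s_0=1$ and $s_a=(1-u_a^2)^{1/2}$. With $S=\diag(s)$ and $B=\cov(Y,Z)$, the inverse covariance matrix has blocks
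\[
\Theta_{YY}=S^{-1}Q^{-1}S^{-1},\qquad \Theta_{YZ}=-\Theta_{YY}B,\qquad \Theta_{ZZ}=I+B^T\Theta_{YY}B.
\]
The prescription on $Y$ says that $Q^{-1}=1\oplus\gamma P$, where $\gamma=(P^{-1})_{11}\le2$.

Substitute $t_a=\sqrt\gamma\,u_a/(Ns_a)$, which ranges over $\R$, and put
\[
\tau_a=\sqrt\gamma/(Ns_a)=(t_a^2+\gamma N^{-2})^{1/2}.
\]
Fix $i$, and let $b\in\R^k$ have entries $b_i=t_i$ and $b_a=-A_{ia}\tau_a/\varepsilon$ for $a\ne i$. The partial correlation of $Y_i$ and $Z_i$ is $N(Pb)_i\,(1+N^4+N^2b^TPb)^{-1/2}$. It equals $y_i/N$ if and only if
\[
t_i=\sum_aA_{ia}\tau_a+y_i\,(1+N^{-4}+N^{-2}b^TPb)^{1/2}.
\]
We have $0\le\tau_a-|t_a|\le\sqrt2/N$ and $(b^TPb)^{1/2}\le\|b\|_1\le m(1+\|t\|_\infty)/\varepsilon$. So this equation has the form \eqref{eq:ave}, with
\[
|\zeta_i(t)|\le\frac{\sqrt2\,m}N+\frac m{N^2}+\frac{m^2(1+\|t\|_\infty)}{\varepsilon N}\le\eta(1+\|t\|_\infty).\qedhere
\]
\end{proof}

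\subsection{Proofs of the results in Section~\ref{sec:main}}

\begin{proof}[\sc Proof of Theorem~\ref{thm:class}]
If the core is empty, then $\Phi_G$ is a bijection by Lemma~\ref{lem:reduce}(b). The rest of the proof has four steps.

\medskip\noindent\emph{Step 1: uniqueness for cores with four vertices.}
Since $\gC_4$ is the complement of $2\gK_2$, it suffices to treat $G=\{12,34\}$ and $G=\{12,23,34\}$. Let $v_1,\dots,v_4$ be independent unit vectors with Gram matrix $R$. Put $\alpha=L_{12,34}$ and $\beta=L_{34,12}$. As $v_3$ is not in the plane of $v_1,v_2$, we have $|\alpha|<1$, and likewise $|\beta|<1$. So $D_G=1-\alpha\beta>0$ for the first graph. For the second,
\[
D_G=(1-R_{13}^2)(1-R_{24}^2)-(\alpha-R_{13}R_{24})(\beta-R_{13}R_{24}).
\]
Write $\sigma_{12}=v_1v_2^T+n_1n_2^T$, where $n_i$ is a unit vector in the plane of $v_1,v_2$ orthogonal to $v_i$. Then
\[
|\alpha-R_{13}R_{24}|=|v_3^Tn_1|\,|n_2^Tv_4|<(1-R_{13}^2)^{1/2}(1-R_{24}^2)^{1/2}.
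\]
The same bound holds for $\beta$, so again $D_G>0$.

In both cases, deleting the edge $34$ gives a threshold graph $G'$, with $D_{G'}=1$ or $D_{G'}=1-R_{13}^2$. Thus $\Phi_{G'}$ is a diffeomorphism onto the convex set $\mathcal A_{G'}$. The map $\Phi_G\circ\Phi_{G'}^{-1}$ changes only the coordinate $34$, and its Jacobian determinant never vanishes. It is therefore strictly monotone in that coordinate, and so one-to-one. Lemma~\ref{lem:reduce}(b) now gives the ``if'' part of (ii).

\medskip\noindent\emph{Step 2: failure of existence.}
A graph with a nonempty core has an induced $2\gK_2$, $\gP_4$ or $\gC_4$ \cite{ch}. By Lemma~\ref{lem:reduce}(c), we may assume that $G$ is one of these. Label it so that $12,34$ are edges and $23,14$ are not. Let $S,T$ be the symmetric matrices whose only nonzero entries on or above the diagonal are
\[
S_{23}=1,\quad S_{14}=-1,\qquad T_{12}=T_{34}=1.
\]
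Then $S^2=T^2=I$ and $ST+TS=0$. For $0<b<\frac45$, the matrix $C(b)=I+\frac35S+bT$ therefore lies in $\E$, and $\iota(C(b))=I-\frac35S-bT$. As $b\uparrow\frac45$, $\Phi_G(C(b))$ converges to the admissible data given by $C^*=I+\frac35S$ and $R^*=I-\frac45T$. By Step 1, $\Phi_G$ is a homeomorphism onto its image. If these data had a completion, it would be the limit of $C(b)$. That limit is singular, so there is no completion. This proves (i).

\medskip\noindent\emph{Step 3: reduction to eight graphs.}
Suppose that the core has at least five vertices. Choose a minimal induced subgraph $H$ that has $n\ge5$ vertices and no isolated or dominating vertex.

Suppose $n\ge6$. For each $v$, the graph $H-v$ has an isolated or dominating vertex $\pi(v)$. In $H$, the vertex $v$ is the only neighbour or the only non-neighbour of $\pi(v)$. Hence $\pi$ is injective, and so bijective. It follows that every degree is $1$ or $n-2$, and that no two vertices of degree $1$ share a neighbour. Passing to the complement if necessary, we may assume that at least three vertices have degree $1$. A vertex of degree $n-2$ would be adjacent to two of them, so there is none. Thus $H$ is a perfect matching and contains $3\gK_2$.

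Suppose $n=5$. Up to complementation, $H$ has at most five edges. If it is disconnected, it is $\gK_2+\gP_3$ or $\gK_2+\gK_3$. If it is a tree, it is $\gP_5$ or the \emph{fork}, the tree with a vertex of degree three. Otherwise it has exactly one cycle. It is then $\gC_5$, the \emph{banner} (a four-cycle with a pendant edge), the complement of the banner (a triangle with a pendant path of two edges), or the graph $G_2$ (a triangle with pendant edges at two vertices).

By Lemma~\ref{lem:reduce}(a) and (c), it remains to disprove uniqueness for
\[
\gK_2+\gP_3,\quad \text{the fork},\quad \gP_5,\quad \text{the banner},\quad \gK_2+\gK_3,\quad 3\gK_2,\quad \gC_5,\quad G_2.
\]

\noindent\emph{Step 4: failure of uniqueness.}
For the first six graphs we find vectors with $D_G<0$ and apply Lemma~\ref{lem:jac}. We regard the $\sigma_{ij}$ as the rows and the $v_k\odot v_l$ as the columns of $L$. Let $e_0,e_1,e_2$ be an orthonormal basis of $\R^3$, and let $h$ be a small number of either sign. In cases (a) and (b), put $d=e_1-e_2$ and
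\[
v_0=e_0,\qquad v_i=e_0\cos h+e_i\sin h\ \ (i=1,2),\qquad v_3=e_1,\qquad v_4=(e_0+e_1+e_2)/\sqrt3.
\]
Then $\sigma_{0i}\to e_0e_0^T-e_ie_i^T$ as $h\to0$ for $i=1,2$, and
\[
w:=\sigma_{34}e_0=(2e_1-e_0-e_2)/(2\sqrt3).
\]

\smallskip
(a) \emph{The graph $\gK_2+\gP_3$, the fork, and $\gP_5$.} The edges are $01,02,34$, together with no further edge, with $03$, or with $13$, respectively. Subtract row $02$ from row $01$. Subtract column $02$ from column $01$, and divide the result by $h$. Then $D_G/h$ converges to the determinant with
\begin{align*}
\text{rows}\quad& e_2e_2^T-e_1e_1^T,\quad e_0e_0^T-e_2e_2^T,\quad \sigma_{34},\quad [\,2e_0\odot e_1\,],\\
\text{columns}\quad& e_0\odot d,\quad e_0\odot e_0,\quad e_1\odot v_4,\quad [\,e_0\odot e_1\,].
\end{align*}
The bracketed terms are present for the fork and $\gP_5$. The first row has a single nonzero entry, $-1/\sqrt3$, in the third column. The corresponding minor is the determinant of the inner products of $(e_0,w,[e_1])$ with $(d,e_0,[e_1])$. Without the bracketed terms it equals $-w^Td\ne0$. With them it is nonzero because both triples are bases. Hence $D_G$ changes sign with $h$.

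\smallskip
(b) \emph{The banner.} The edges are $01,02,13,23,34$. Perform the operations of (a). Also subtract row $23$ from row $13$ and column $23$ from column $13$, and divide both results by $h$. Then $D_G/h^3$ converges to the determinant formed by the four rows and four columns in (a), the column $d\odot e_1$, and the row
\[
\lim_{h\to0}\frac{\sigma_{13}-\sigma_{23}}h=e_1e_1^T-e_0e_0^T-2e_1\odot e_2 .
\]
Since $e_2^T\sigma_{34}e_0\ne0$, the five rows form a basis of the traceless symmetric matrices. The five columns form a basis of the symmetric matrices $M$ with $e_2^TMe_2=0$. This space does not contain $I$, so the pairing is nondegenerate. Hence $D_G$ changes sign with $h$.

\smallskip
(c) \emph{The graph $\gK_2+\gK_3$.} Let $\omega_1,\omega_2,\omega_3$ be unit vectors orthogonal to $e_0$ with sum zero. On the triangle put $v_i=e_0\cos h+\omega_i\sin h$. On the other edge put $v_4=\omega_1$ and $v_5=(e_0+\omega_1)/\sqrt2$, so that $\sigma_{45}e_0=(\omega_1-e_0)/\sqrt2$. The triangle's block of $L$ is $B=(1-r)I+r\one\one^T\succ0$, where $1-r=\frac32\sin^2h$. For $\{i,j,k\}=\{1,2,3\}$ and $c_k=\omega_1^T\omega_k$,
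\[
L_{45,ij}=-\frac{1+hc_k}{\sqrt2}+O(h^2),\qquad L_{ij,45}=\frac{c_k^2-1}{\sqrt2}+O(h).
\]
We have $B^{-1}=(1-r)^{-1}(I-\one\one^T/3)+O(1)$, $\sum c_k=0$ and $\sum c_k^3=\frac34$. Taking the Schur complement gives $D_G/\det B=1/(4h)+O(1)$, which is negative for small $h<0$.

\smallskip
(d) \emph{The graph $3\gK_2$.} Put $u_k=\sqrt{5/6}\,\omega_k+\sqrt{1/6}\,e_0$, and let $w_k$ be a unit vector orthogonal to $e_0$ and $\omega_k$. Place the vectors $u_k\cos h\pm w_k\sin h$ on the $k$-th edge. As $h\to0$, every off-diagonal entry of $L$ tends to
\[
(u_k^Tu_l)^2-(w_k^Tu_l)^2=\tfrac1{16}-\tfrac58=-\tfrac9{16}.
\]
So $D_G\to(25/16)^2(-1/8)<0$.

\smallskip
(e) \emph{The cycle $\gC_5$.} The matrices $A_1/19$ and $A_2/19$ from \eqref{eq:pentagon} have the same image under $\Phi_G$.

\smallskip
(f) \emph{The graph $G_2$.} Apply Lemma~\ref{lem:gadget}, with $\eta=1/40$ and $t=(s,x)$, to the system
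\begin{equation}\label{eq:switch}
s=|x|+\zeta_1,\qquad x=3|s|-4+\zeta_2.
\end{equation}
First replace $\zeta$ by a constant vector $z\in[-0.1,0.1]^2$. There are then two solutions $t_\pm(z)$ with $s>0$, given by
\begin{equation}\label{eq:branches}
x=2-(3z_1+z_2)/2>0\qquad\text{and}\qquad x=-1+(3z_1+z_2)/4<0.
\end{equation}
Both are continuous in $z$ and satisfy $\|t_\pm\|_\infty\le3$. Each map $z\mapsto\zeta(t_\pm(z))$ thus sends the square into itself and has a fixed point. This gives two completions, and finishes the proof of (ii).
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{thm:hard}]
We reduce from the NP-complete subset sum problem \cite{karp}: given positive integers $a_1,\dots,a_q,b$, is $\sum a_i\xi_i=b$ for some $\xi\in\{0,1\}^q$? Put $a=\sum a_i$ and $\eta=1/(60a)$, so that
\begin{equation}\label{eq:slack}
4\eta(5+2a)<\tfrac12.
\end{equation}
Apply Lemma~\ref{lem:gadget} to the following system in $k=2q+3$ unknowns:
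\begin{align*}
s_i&=|x_i|\quad(0\le i\le q),& x_i&=3|s_i|-4\quad(1\le i\le q),\\
w&=\textstyle\sum_{i\ge1} a_i(|x_i|-1)-b,& x_0&=3|s_0|+|w|-\tfrac12 .
\end{align*}

Suppose that a completion exists. Let $t$ be the corresponding solution of \eqref{eq:ave}, and put $\delta=\|\zeta(t)\|_\infty$. For $i\ge1$ we have $\big|x_i-3|x_i|+4\big|\le4\delta$. Hence $|x_i|-1$ is within $2\delta$ of $\xi_i$, where $\xi_i=1$ if $x_i\ge0$ and $\xi_i=0$ otherwise. The equations for $s_0$ and $x_0$ give $2|x_0|+|w|\le\frac12+4\delta$. It follows that $\|t\|_\infty\le2+4\delta$. Then $\delta\le\eta(3+4\delta)$, so $\delta\le4\eta$. By \eqref{eq:slack},
\[
\Big|\sum a_i\xi_i-b\Big|\le|w|+\delta+2a\delta\le\tfrac12+\delta(5+2a)<1,
\]
and $\xi$ solves the subset sum problem.

Conversely, let $\xi$ be a solution, and replace $\zeta$ by a constant $z\in[-4\eta,4\eta]^k$. For $i\ge1$, define $(s_i,x_i)$ by the positive branch of \eqref{eq:branches} if $\xi_i=1$, and by the negative branch otherwise. Define $w$ by its equation, so that $|w|\le4\eta(1+2a)$. If $z',z''$ are the errors in the equations for $s_0,x_0$, put
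\[
x_0=\tfrac12\big(\tfrac12-|w|-3z'-z''\big),\qquad s_0=x_0+z'.
\]
Both are positive by \eqref{eq:slack}, so they solve these two equations. We have constructed a solution $t(z)$ that is continuous in $z$ and has $\|t(z)\|_\infty\le3$. The map $z\mapsto\zeta(t(z))$ sends the cube into itself, and a fixed point gives a completion.

Different solutions $\xi$ give different completions, because the signs of the $x_i$ differ. With $q$ even, all $a_i=1$ and $b=q/2$, there are at least $\binom q{q/2}$ completions, while $p=4q+7$.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{thm:mtp}]
The matrices $R\in\E$ with negative off-diagonal entries form an open convex set $\mathcal M$. Its closure contains all $R\in\E$ with nonpositive off-diagonal entries. Put $H=\bar G$. Since $\Phi_G=\Phi_H\circ\iota$, we must show that $\Phi_H$ is not one-to-one on $\mathcal M$ for some $H$. By Lemma~\ref{lem:jac}, it suffices to find two matrices $C\in\E$ with nonnegative partial correlations at which $D_H$ has opposite signs. Here $D_H$ is computed from vectors with Gram matrix $C$.

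Let $v_1,\dots,v_4$ have Gram matrix $C^0_{ij}=1-hr_{ij}$, where $h>0$, $r_{ii}=0$, $r_{12}=r_{21}=1+s$, and all other $r_{ij}=1$. By the Sherman--Morrison formula, $h(C^0)^{-1}\to I-\one\one^T/4$ as $(s,h)\to0$. So for small $s$ and $h$, the matrix $C^0$ is positive definite with positive partial correlations. Add the vectors
\[
v_{i,n}=(v_i+\xi_{i,n})/\sqrt2,\qquad 1\le i\le4,\quad 1\le n\le N,
\]
where the $\xi_{i,n}$ are orthonormal and orthogonal to $v_1,\dots,v_4$. In the inverse Gram matrix, the off-diagonal entries among $1,\dots,4$ are unchanged. The only new nonzero off-diagonal entries join $i$ to $(i,n)$ and equal $-\sqrt2$. So all partial correlations are nonnegative.

Let $H$ consist of the edge $13$ and of four classes of edges, class $i$ joining each $(i,n)$ to $i+1$ modulo $4$. The matrix $L$ is invariant under permutations within a class. It acts as $\frac12I$ on vectors that are supported on one class and sum to zero. Hence $D_H$ has the sign of the determinant of the $5\times5$ matrix of block averages of $L$.

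Let $N\to\infty$. Each diagonal block average of a class then tends to the entry for two distinct edges of that class. By \eqref{eq:sigma}, up to positive row and column factors, the limit matrix has columns $v_k\odot v_l$ for $kl=12,23,34,41,13$. Its last row is $\sigma_{13}$, and for $j=i+1$ its $i$-th row is
\[
2v_i\odot v_j-C^0_{ij}\big(\tfrac12v_iv_i^T+v_jv_j^T\big)=\big(1-(C^0_{ij})^2\big)\sigma_{ij}+\tfrac12C^0_{ij}\,v_iv_i^T .
\]
We have $v_k^T\sigma_{ij}v_l=1+O(h)$ and $1-(C_{ij}^0)^2=O(h)$. After a positive rescaling, the entries of row $i$ are therefore $1-h(r_{ik}+r_{il})+O(h^2)$. The matrix becomes $\one\one^T-hW+O(h^2)$, where
\[
W=\begin{pmatrix}
1+s&2+s&2&1&1\\
1+s&1&2&2+s&2+s\\
2&1&1&2&1\\
2&2&1&1&2\\
1&1+s&1&1&0
\end{pmatrix}.
\]
Its determinant is $-h^4\Delta(s)+O(h^5)$, with $\Delta(s)=\det\left(\begin{smallmatrix}W&\one\\ \one^T&0\end{smallmatrix}\right)$.

The alternating sum of the first four columns of this bordered matrix is zero, except for the entry $-s$ in row five. So $\Delta(s)$ is $\pm s$ times the minor obtained by deleting row five and column four. At $s=0$, that minor is the bordered determinant of $2\one\one^T-B$, where $B$ is the vertex--edge incidence matrix of $\{12,23,34,13\}$. Here $|\det B|=2$ and $\one^TB=2\one^T$, so the minor has absolute value $|\det B|\,\one^TB^{-1}\one=4$. Thus $\Delta(s)=\pm4s+O(s^2)$.

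Fix two small values of $s$ of opposite signs, then a sufficiently small $h$, and then a sufficiently large $N$. The two values of $D_H$ have opposite signs.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{thm:unique}]
We combine the three-point identity for relative entropy \cite{csiszar} with a Gaussian case of the entropy form of the Brascamp--Lieb inequality \cite{cce}. Both are derived below.

Let $\phi(s)=s-1-\log s$, a nonnegative convex function. For $A,B\succ0$,
\begin{equation}\label{eq:BL}
\sum_i\phi(A_{ii}/B_{ii})\le\|\cor(B)\|\;\KL(A,B).
\end{equation}
Indeed, by rescaling we may assume $B\in\E$. The columns $u_i$ of $B^{1/2}$ are then unit vectors. With $M=B^{-1/2}AB^{-1/2}$, Jensen's inequality gives
\[
\sum_i\phi(u_i^TMu_i)\le\sum_iu_i^T\phi(M)u_i=\tr(B\phi(M))\le\|B\|\,\tr\,\phi(M),
\]
which is \eqref{eq:BL}.

Write $\Theta=XRX$ and $\Theta'=X'R'X'$ with positive diagonal $X,X'$. Put
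\[
D=\diag(d)=X'X^{-1},\qquad C''=D^{-1}CD^{-1},\qquad \psi=\sum_i\phi(d_i^2).
\]
The inverse of $C''$ is $\Theta''=X'RX'$. So the left side of \eqref{eq:monotone} equals
\begin{equation}\label{eq:three}
\langle C'-C,\Theta''-\Theta'\rangle=\KL(C,C')+\KL(C',C'')-\KL(C,C'').
\end{equation}
Apply \eqref{eq:BL} to $\KL(C,C')=\KL(\Theta',\Theta)$ and to $\KL(C',C'')$. In both cases the ratios of the diagonal entries are $d_i^2$. Hence
\begin{equation}\label{eq:lower}
\KL(C,C')+\KL(C',C'')\ge\big(\|R\|^{-1}+\|C\|^{-1}\big)\psi .
\end{equation}
The matrix $\Gamma=C\circ\Theta$ satisfies $\Gamma\one=\one$, and $\phi(d_i^2)\ge(d_i-1)^2$. Therefore
\begin{equation}\label{eq:upper}
\KL(C,C'')=d^T\Gamma d-2\sum_i\log d_i-p=\psi+(d-\one)^T(\Gamma-I)(d-\one)\le\|\Gamma\|\,\psi .
\end{equation}
By \eqref{eq:lower} and \eqref{eq:upper}, the right side of \eqref{eq:three} is at least $(1-\theta(C))\,[\KL(C,C')+\KL(C',C'')]$. This proves \eqref{eq:monotone}. If $\Phi_G(C')=\Phi_G(C)$, then every term on its left side vanishes, so $C'=C$.

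Finally, let $\kappa$ be the condition number of $C$. Since $X\succeq I$, we have $\|R\|\le\|\Theta\|$. Thus
\[
\|C\|^{-1}+\|R\|^{-1}\ge\lambda_{\max}(C)^{-1}+\lambda_{\min}(C)\ge2/\sqrt\kappa .
\]
The matrix $\Gamma$ is a principal submatrix of $\frac12(C\otimes\Theta+\Theta\otimes C)$, so $\|\Gamma\|\le\frac12(\kappa+\kappa^{-1})$. For $\kappa\le2.2$, this gives $\theta(C)\le1.33/1.34<1$.
\end{proof}

\begin{proof}[\sc Proof of Corollary~\ref{cor:delta}]
Suppose $JE=0$ with $E\ne0$, and take $C'=C+hE$. In each term of \eqref{eq:monotone}, one difference is $O(h^2)$ and the other is $O(h)$. The right side is of exact order $h^2$, a contradiction. So $J$ is invertible. The set $\{\theta<1\}$ is open, and hence $\Phi_G$ maps a neighbourhood of $C$ within it diffeomorphically onto a neighbourhood of $z$. By Theorem~\ref{thm:unique}, the points of the latter have no other preimage in $\E$. The claims follow from the continuous mapping theorem and the delta method.
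\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{thm:exist}]
Put $a=\lambda_{\min}(C^*)$, $b=\lambda_{\min}(R^*)$ and $c=\|C^*\circ R^*\|$, and note that $b\le1\le c$. For $x\in[0,\infty)^p$ and $X=\diag(x)$, let $C(x)$ maximize
\[
\log\det C-\langle C,XR^*X\rangle\qquad\text{over}\qquad\{C\in\E:C_O=C^*_O\}.
\]
The domain is nonempty, bounded and convex. The objective is strictly concave and tends to $-\infty$ at the boundary. So $C(x)$ exists, is unique, and is continuous in $x$. By stationarity, its inverse $\Theta(x)$ agrees with $XR^*X$ on $O^c$. Define $F(x)_i=\Theta(x)_{ii}^{1/2}>0$. If $F(x)=x$, then $C(x)$ is a completion.

The matrices $C(x)-C^*$ and $\Theta(x)-XR^*X$ have disjoint supports. Expanding their inner product gives
\[
\langle C^*,\Theta(x)\rangle=p+x^T(C^*\circ R^*)x-x^T(C(x)\circ R^*)x .
\]
By the Schur product theorem, $C(x)\circ R^*\succeq bI$. Hence
\[
a\|F(x)\|_2^2\le p+(c-b)\|x\|_2^2 .
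\]
So $F$ maps the compact convex set $\{x\ge0:\|x\|_2^2\le p/(a+b-c)\}$ into itself, and has a fixed point.

For the last claim, let both norms be at most $s<\sqrt2-1$. Since $C^*\circ R^*=I+(C^*-I)\circ(R^*-I)$, we have $c\le1+s^2<2-2s\le a+b$.
\end{proof}

\end{document}
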